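# Local Measures of Informativeness of Plane Contours That Remain Monotone under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which average measures of informativeness of a closed plane polygon remain monotone when its vertices are corrupted by Gaussian noise. We assume that the weight of a vertex is a continuous function of a fixed number of consecutive vertices, and that subdividing an edge does not change the total weight. Then monotonicity holds almost surely if and only if the total weight is a sum of two terms. The first is length in a projective metric, possibly non-symmetric or degenerate. The second is an integral, over strips in the plane, of the number of monotone arcs of the polygon that meet the strip. The first term can be omitted if the total weight does not depend on the direction of traversal. This extends the Crofton-type solution of Hilbert's fourth problem in the whole plane from weights of two vertices to weights of any number of vertices. If the measure is also invariant under translations, rotations and scalings, it is either normalized length or normalized total absolute curvature.

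**Keywords:** Measure of informativeness, Stochastic monotone measure, Total curvature, Crofton formula, Hilbert's fourth problem.

## 1 Introduction

A measure of informativeness tells how much of a contour is retained by a subset of its vertices. Bronevich and Lepskiy [4] studied such measures, and Lepskiy [7] investigated their behaviour under noise. The main class in [7] consists of *average* measures, which are normalized sums of weights attached to the vertices. The examples given there are length and, for convex contours, area.

The approach of [7] requires the measure of a noisy contour to be a *stochastic monotone measure*: its realizations must still be monotone. Length has this property by the triangle inequality. Area does not, because noise can destroy convexity. We ask which average measures have it. In particular, can one obtain new measures by letting the weight use many neighbouring vertices, as estimators of curvature do?

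The closest earlier results concern weights that depend symmetrically on two consecutive vertices. In that case the question is Hilbert's fourth problem in the plane. Pogorelov [9], Ambartzumian [3] and Alexander [1] proved that all continuous solutions come from Busemann's construction, in which the distance between two points is the measure of the set of lines separating them. For non-symmetric metrics see [2]. Milnor [8] showed that total curvature, whose weight uses three vertices, cannot increase when a vertex is deleted. He also expressed it as an average number of extrema of height functions.

Related characterizations are known for convex bodies. They include Hadwiger's theorem [5] and the description of integer-valued monotone σ-continuous planar valuations by Ilienko, Molchanov and Visonà [6]. Sannipoli and Stefani [10] proved that a mean curvature integral with a non-negative weight depending on position is monotone under inclusion only if it is a multiple of the unweighted integral.

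We treat continuous weights of any fixed number of vertices whose sum is unchanged by subdividing an edge. Theorem 1 assumes no invariance. It shows that the lines of Busemann's construction must be replaced by strips. Strips of zero width give the symmetric projective metrics, and strips filling the plane give total curvature and its anisotropic versions. The remaining strips give further measures. Dependence on the direction of traversal can enter only through a non-symmetric metric. Theorem 2 shows that, in this class, exactly two measures satisfy all the axioms of [7].

## 2 Local Measures of Informativeness

A *contour* is a cyclic sequence $A=(x_1,\dots,x_n)$, $n\ge2$, of points of $\mathbb R^2$ with $x_i\ne x_{i+1}$. Indices are taken modulo $n$, and self-intersections are allowed. We write $t_i$ for the unit vector of $x_{i+1}-x_i$ and $\bar A$ for the reversed contour. The notation $A\subseteq B$ means that $A$ is a subsequence of $B$. "Almost every contour" refers to Lebesgue measure on $\mathbb R^{2n}$ for each $n$.

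Fix $r\ge1$. Let $w$ be a continuous real function on the $(r+1)$-tuples of points in which neighbouring entries are distinct. Put

$$F(A)=\sum_{i=1}^n w(x_i,\dots,x_{i+r}),\qquad \mu_X(A)=\frac{F(A)}{F(X)},\quad A\subseteq X. \tag{1}$$

Here $X$ has distinct vertices, $F(X)>0$, and $F=0$ on sets of fewer than two points. The axioms of [7] are as follows.

1. $\mu_X(\emptyset)=0$ and $\mu_X(X)=1$.
2. $\mu_X(A)\le\mu_X(B)$ for $A\subseteq B$.
3. Deleting a vertex that lies on the segment between its neighbours does not change the value.
4. If $g$ is a translation, rotation or scaling and $\mu_X$ is defined, then so is $\mu_{gX}$, and $\mu_{gX}(gA)=\mu_X(A)$.

In axiom 3 we read the collinearity condition of [7] as betweenness, since otherwise length would violate it.

We call $F$ a *local functional* if it has the form (1) and satisfies axiom 3 on all contours. It is *monotone* if $F(A)\le F(B)$ for all contours $A\subseteq B$. It is *reversible* if $F=\bar F$, where $\bar F(A)=F(\bar A)$. We need three examples.

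a) A *projective weak metric* is a continuous function $d\ge0$ on $\mathbb R^2\times\mathbb R^2$ such that $d(x,z)\le d(x,y)+d(y,z)$, with equality for $y\in[x,z]$. It may be non-symmetric and may vanish on distinct points. The length $L_d(A)=\sum_i d(x_i,x_{i+1})$ is a monotone local functional. Euclidean length is denoted by $L$, and its measure by $\mu_L$.

b) The total curvature $K(A)$ is the sum of the angles, taken in $[0,\pi]$, between $t_{i-1}$ and $t_i$. Its measure is denoted by $\mu_K$.

c) Let $U_i$ be the arc of unit vectors $u$ for which the height $\langle\cdot,u\rangle$ is greater at $x_i$ than at both neighbours. For continuous $f(u,p)$ on $S^1\times\mathbb R$ put

$$J_f(A)=\sum_i\int_{U_i}f(u,\langle x_i,u\rangle)\,du .$$

This is a reversible local functional. For $f=1$ it equals $K$. For $f=p$ it equals $L$, because $\int_{U_i}u\,du=t_{i-1}-t_i$.

As in [7], the noisy contour $\tilde X$ is obtained by adding independent $N(0,\sigma^2I)$ vectors to the vertices of $X$. The corresponding random set function is $\mathrm M=\mu_{\tilde X}$.

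## 3 Measures of Informativeness by Strips

A *strip* is a triple $S=(u,a,b)$, where $u\in S^1$, $-\infty\le a\le b\le\infty$, $a<\infty$ and $b>-\infty$. We also write $S$ for the set $\{x:a\le\langle x,u\rangle\le b\}$. This set may be a line, a half-plane or the whole plane. Strips form a locally compact space $\mathcal S$, exhausted by the compact sets $\mathcal S_R=\{a\le R,\ b\ge-R\}$.

Given a contour $A$, truncate the heights $\langle x_i,u\rangle$ by replacing those below $a$ with $-\infty$ and those above $b$ with $+\infty$. Write $+$ for each edge on which the truncated height increases, $-$ for each edge on which it decreases, and nothing for the other edges. Let $N(A,S)$ be the number of sign changes in this cyclic word. For a locally finite non-negative Borel measure $\nu$ on $\mathcal S$ put

$$F_\nu(A)=\int_{\mathcal S}N(A,S)\,d\nu(S). \tag{2}$$

The integrand is bounded and has compact support. Deleting vertices replaces the word by a subword, and subdividing an edge at most repeats a sign. Hence $F_\nu$ is monotone and satisfies axiom 3. It is also reversible.

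Call the pair $(A,S)$ *generic* if no vertex lies on $\partial S$ and no edge is perpendicular to $u$. The local extrema of the height then divide $A$ into monotone arcs. An arc contributes signs exactly when it meets $S$, and successive arcs meeting $S$ have opposite signs. Thus $N(A,S)$ *is the number of monotone arcs that meet* $S$.

Each such arc either has its top in $S$ or crosses the level $b$, but not both. The same holds for its bottom and the level $a$. So, for a generic pair,

$$N(A,S)=\#\{i:\ x_i\in S,\ u\in U_i\cup(-U_i)\}+\tfrac12\sum_i c_S(x_i,x_{i+1}). \tag{3}$$

Here $c_S(x,y)$ counts, with multiplicity, the levels $a,b$ lying strictly between the heights of $x$ and $y$. Formula (3) also holds for every line that contains no vertex.

We call $\nu$ *admissible* if it is locally finite and satisfies two conditions:

- (A1) for every point $x$, the strips with $x\in\partial S$ form a null set;
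- (A2) for every $u_0\in S^1$, the strips with $u=u_0$ and $a<b$ form a null set.

**Proposition 1.** *If $\nu$ is admissible, then $F_\nu$ is a monotone reversible local functional with a non-negative weight of three vertices.*

*Proof.* For each contour, (3) holds for $\nu$-almost every $S$. So $F_\nu$ has the weight

$$w(x,y,z)=\int\Big(\mathbf 1\{y\in S,\ \langle y-x,u\rangle\langle y-z,u\rangle>0\}+\tfrac12c_S(y,z)\Big)\,d\nu(S).$$

Fix a triple. By (A1) and (A2), for almost every $S$ the integrand is constant near this triple. It is bounded and vanishes unless $S$ meets $[y,z]$. Dominated convergence shows that $w$ is continuous. ∎

**Lemma 1.** *Let $F$ be local and $\nu$ locally finite. If $F=F_\nu$ on almost every contour, then $\nu$ is admissible and $F=F_\nu$ on every contour.*

*Proof.* Call $A$ *good* if $F(A)=F_\nu(A)$ and $(A,S)$ is generic for $\nu$-almost every $S$. By Fubini's theorem, almost every contour is good. Put $V(C)=2\nu\{S:S\cap C\ne\emptyset\}$. A good contour satisfies $F(A)\ge V(\operatorname{conv}A)$, with equality for triangles.

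Approximate a non-degenerate triangle $T$ by good triangles, first from outside and then from inside. Continuity of $F$ gives $V(T)\le F(T)\le V(\operatorname{int}T)$. Therefore

$$F(T)=V(T)=V(\operatorname{int}T), \tag{4}$$

and the strips that meet $T$ but miss its interior form a null set. Every strip with $x\in\partial S$ belongs to this set for some triangle with vertex $x$ and two rational vertices. This proves (A1).

Suppose that (A2) fails for $u_0$. Then there is a disc such that the strips with normal $u_0$ containing it have measure $m>0$. In its interior take a triangle $T$ with one side perpendicular to $u_0$ and the opposite vertex below that side. Add the midpoint of this side as a fourth vertex.

Approximate the resulting contour by good quadrilaterals $A_j$ in which the added vertex is lower than both neighbours. Each $A_j$ has four monotone arcs in direction $u_0$. If $T_j$ is the triangle on its other three vertices, then

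$$F(A_j)\ge V(T_j)+2m=F(T_j)+2m .$$

By continuity and axiom 3, both $F(A_j)$ and $F(T_j)$ tend to $F(T)$. This contradiction proves (A2). Now $F_\nu$ is continuous by Proposition 1, so it equals $F$ everywhere. ∎

The next lemma uses, in each direction, a pair of increasing functions. Such pairs also describe monotone valuations on the line [6, Theorem 4.1].

**Lemma 2.** *Let $f$ be continuous and non-decreasing in $p$, with $f(u,p)+f(-u,-p)\ge0$. Then $J_f=F_\nu$ for a locally finite $\nu$. If $f(u,p)+f(-u,-p)\equiv0$, then $\nu$ can be taken concentrated on lines.*

*Proof.* Put $f^*(u,p)=-f(-u,-p)$. This function is non-decreasing in $p$, and $f^*\le f$. For $c\in\mathbb R$ consider the closed, possibly empty, interval

$$I(u,c)=\{p:\ f^*(u,p)\le c\le f(u,p)\}.$$

It meets $[p_1,p_2]$ if and only if

$$f^*(u,p_1)\le c\le f(u,p_2). \tag{5}$$

Necessity follows from monotonicity. Conversely, the closed sets $\{f^*\le c\}$ and $\{f\ge c\}$ cover $[p_1,p_2]$. Under (5) both meet it, so they have a common point in it.

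When $I(u,c)\neq\emptyset$, let $S(u,c)$ be the corresponding strip with normal $u$. Its endpoints are semicontinuous in $(u,c)$, so this map is measurable. Let $\nu$ be the image of $\frac14\,du\,dc$. By (5) it is locally finite.

Fix $A$ and a direction $u$ perpendicular to no edge. At a finite endpoint of $I(u,c)$ we have $f=c$ or $f^*=c$. So the pair $(A,S(u,c))$ is generic except for finitely many $c$. Applying (5) to each monotone arc gives

$$\int N(A,S(u,c))\,dc=2\sum_{i:\,u\in U_i}f(u,\langle x_i,u\rangle)+2\sum_{i:\,-u\in U_i}f(-u,\langle x_i,-u\rangle).$$

The integral of this over $u$ is $4J_f(A)$. Finally, if $f^*=f$, then for each $u$ only countably many of the intervals $I(u,c)$ have positive length. ∎

## 4 Stochastic Monotone Local Measures

### 4.1 Reduction to a Function of Corners

**Lemma 3.** *Every local functional can be written as*

$$F(A)=\sum_i\psi(x_i;t_{i-1},t_i), \tag{6}$$

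*where $\psi$ is continuous on $\mathbb R^2\times S^1\times S^1$ and $\psi(x;t,t)=0$.*

We call any such $\psi$ a *corner function* of $F$.

*Proof.* For a finite non-cyclic sequence $Y$ with distinct neighbouring terms, let $W(Y)$ be the sum of $w$ over its blocks of $r+1$ consecutive terms. Bold letters denote $r$-tuples, and juxtaposition denotes concatenation. We have

$$W(Y\mathbf bZ)=W(Y\mathbf b)+W(\mathbf bZ).$$

Moreover, $W(\mathbf aY\mathbf b)$ is unchanged by subdividing edges between the end of $\mathbf a$ and the beginning of $\mathbf b$. To see this, close the sequence with an extra point $q$ and apply axiom 3 to

$$F(\mathbf aY\mathbf bq)=W(\mathbf aY\mathbf b)+W(\mathbf bq\mathbf a).$$

A *marker* on a directed line $\ell$ is a strictly increasing $r$-tuple of its points. Write $\mathbf a<\mathbf b$ if all of $\mathbf a$ precedes all of $\mathbf b$. The two rules above give $W(\mathbf{ab})+W(\mathbf{bc})=W(\mathbf{ac})$ for markers $\mathbf a<\mathbf b<\mathbf c$.

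Let $\mathbf o$ be the marker with unit spacing that starts at the point of $\ell$ nearest the origin. Put

$$P_\ell(\mathbf a)=W(\mathbf{oz})-W(\mathbf{az}),$$

where $\mathbf z$ is any marker beyond both $\mathbf o$ and $\mathbf a$. This does not depend on $\mathbf z$ and is continuous in $(\ell,\mathbf a)$. For $\mathbf a<\mathbf b$ we get $W(\mathbf{ab})=P_\ell(\mathbf b)-P_\ell(\mathbf a)$.

Let $\ell,\ell'$ pass through $x$ with directions $t,t'$. Choose a marker $\mathbf a$ before $x$ on $\ell$ and a marker $\mathbf b$ after $x$ on $\ell'$. Define

$$\psi(x;t,t')=P_\ell(\mathbf a)+W(\mathbf ax\mathbf b)-P_{\ell'}(\mathbf b).$$

For $\mathbf a'<\mathbf a$ we have $W(\mathbf a'x\mathbf b)=W(\mathbf a'\mathbf a)+W(\mathbf ax\mathbf b)$. So $\psi$ does not depend on $\mathbf a$, and likewise it does not depend on $\mathbf b$. It is continuous. It vanishes for $t=t'$, because then $W(\mathbf ax\mathbf b)=W(\mathbf{ab})$.

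Now insert a marker $\mathbf a_i$ into the interior of each edge $x_ix_{i+1}$. Every block of $r+1$ consecutive vertices contains exactly one original vertex. Hence $F(A)=\sum_iW(\mathbf a_{i-1}x_i\mathbf a_i)$. This is (6), since the terms $P$ cancel. ∎

**Lemma 4.** *For a local functional $F$ with corner function $\psi$, the following are equivalent.*

1. *$F$ is monotone.*
2. *For almost every pentagon, deleting a vertex does not increase $F$.*
3. *For all distinct points $x,y,z$ and all $t_0,t_3\in S^1$,*

$$\psi(x;t_0,t_1)+\psi(y;t_1,t_2)+\psi(z;t_2,t_3)\ge\psi(x;t_0,t)+\psi(z;t,t_3), \tag{7}$$

*where $t_1,t_2,t$ are the directions of $y-x$, $z-y$, $z-x$.*

*Proof.* Let $x,y,z$ be consecutive vertices of a contour that enters $x$ in direction $t_0$ and leaves $z$ in direction $t_3$. By (6), inequality (7) says exactly that deleting $y$ does not increase $F$. Pentagons realize all these data, so 2 implies 3 by continuity. Condition 3 gives monotonicity for contours with distinct vertices by successive deletions, and then for all contours by continuity. Clearly 1 implies 2. ∎

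**Lemma 5.** *Let $F$ be local and monotone. Then $\psi(x;t,t')+\psi(x;t',t)\ge0$, and*

$$\psi(x;t_1,t_2)=\psi(x;t_1,t)+\psi(x;t,t_2) \tag{8}$$

*whenever $t$ lies on an arc of length at most $\pi$ with ends $t_1,t_2$. Moreover,*

$$\tfrac12(F-\bar F)(A)=\sum_i\delta(x_i,x_{i+1}), \tag{9}$$

*where $\delta$ is continuous on $\mathbb R^2\times\mathbb R^2$ and $\delta(x,z)=\delta(x,y)+\delta(y,z)$ for $y\in[x,z]$.*

*Proof.* Shrink the triangle $xyz$ in (7) homothetically to $x$. This gives (7) with all base points equal to $x$, for non-parallel $t_1,t_2$ and any $t$ strictly inside the shorter arc between them. By continuity the same inequality holds for all triples $t_1,t,t_2$ in the statement.

Taking $t=t_3=t_2$ gives the triangle inequality for $\psi(x;\cdot,\cdot)$, and hence the first assertion. Taking $t_0=t_1$ and $t_3=t_2$ gives "$\ge$" in (8). Together with the triangle inequality, this proves (8).

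The functional $\frac12(F-\bar F)$ has the corner function

$$\chi(x;t,t')=\tfrac12\big[\psi(x;t,t')-\psi(x;-t',-t)\big].$$

It satisfies (8), so on left turns it is the increment of a continuous function of $x$ and the direction angle. That function is $\pi$-periodic in the angle, because $\chi(x;t,-t)=0$. Thus, for left turns,

$$\chi(x;t,t')=G(x,t')-G(x,t),\qquad G(x,-t)=G(x,t).$$

The identity $\chi(x;t,t')=-\chi(x;-t',-t)$ extends this formula to right turns. Put $\delta(x,y)=G(x,t)-G(y,t)$, where $t$ is the direction of $y-x$, and $\delta(x,x)=0$. This function has the required properties. ∎

### 4.2 Smooth Corner Functions

Write $u(\theta)=(\cos\theta,\sin\theta)$ and $t(\theta)=(-\sin\theta,\cos\theta)$. Let $\varphi_\pm(x,\tau)$ be smooth and $2\pi$-periodic in $\tau$. We say that $\psi$ has *densities* $\varphi_\pm$ if, for $0\le\theta'-\theta\le\pi$,

$$\psi(x;t(\theta),t(\theta'))=\int_\theta^{\theta'}\varphi_+(x,\tau)\,d\tau,\qquad \psi(x;-t(\theta'),-t(\theta))=\int_\theta^{\theta'}\varphi_-(x,\tau)\,d\tau. \tag{10}$$

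Thus a left turn at $x_i$ contributes the integral of $\varphi_+$ over $U_i$, and a right turn contributes the integral of $\varphi_-$ over $U_i$. For a turn through $\pi$ either formula applies. Passing from $F$ to $\bar F$ interchanges the densities.

The key step is to show that the densities can be made to depend on $x$ only through the tangent line.

**Proposition 2.** *Let $F$ be a monotone local functional with a corner function that has densities. Then the corner function can be chosen so that*

$$\varphi_\pm(x,\tau)=f_\pm\big(u(\tau),\langle x,u(\tau)\rangle\big) \tag{11}$$

*with smooth $f_\pm$. For every such choice,*

$$\partial_pf_\pm\ge0,\qquad f_+(u,p)+f_-(-u,-p)\ge0, \tag{12}$$

*and for every point $x$ and half-circle $H\subset S^1$,*

$$\int_H(f_+-f_-)(u,\langle x,u\rangle)\,du=0. \tag{13}$$

*Proof.* The first assertion of Lemma 5, applied to small turns, gives

$$\varphi_+(x,\theta)+\varphi_-(x,\theta+\pi)\ge0. \tag{14}$$

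Fix a point $q$, an angle $\theta$ and numbers $\lambda_1,\lambda_2,\varepsilon>0$. Apply (7), with $t_0=t_1$ and $t_3=t_2$, to

$$x=q-\lambda_1t(\theta),\qquad y=q+\varepsilon u(\theta),\qquad z=q+\lambda_2t(\theta).$$

With $\alpha_k=\arctan(\varepsilon/\lambda_k)$ we have $t_1=t(\theta-\alpha_1)$ and $t_2=t(\theta+\alpha_2)$. Therefore

$$\int_{\theta-\alpha_1}^{\theta}[\varphi_+(y,\tau)-\varphi_+(x,\tau)]\,d\tau+\int_\theta^{\theta+\alpha_2}[\varphi_+(y,\tau)-\varphi_+(z,\tau)]\,d\tau\ge0. \tag{15}$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$\frac{\varphi_+(q,\theta)-\varphi_+(x,\theta)}{\lambda_1}+\frac{\varphi_+(q,\theta)-\varphi_+(z,\theta)}{\lambda_2}\ge0 .$$

So $\varphi_+(\cdot,\theta)$ is concave on every line with direction $t(\theta)$. The same argument applies to $\bar F$. Hence, for $x=pu(\theta)+st(\theta)$, both terms of (14) are concave in $s\in\mathbb R$.

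A non-negative concave function on $\mathbb R$ is constant. The two terms therefore have a constant sum, so both are affine in $s$. Denote their slopes by $\rho(\theta,p)$ and $-\rho(\theta,p)$. The function $\rho$ is smooth and $2\pi$-periodic in $\theta$. Put

$$\gamma(x,t(\theta))=\int_0^{\langle x,u(\theta)\rangle}\rho(\theta,p')\,dp'.$$

The value $\gamma(x,t)$ does not change when $x$ moves in direction $t$. Hence $\psi(x;t,t')+\gamma(x,t)-\gamma(x,t')$ is another corner function of $F$. This replacement subtracts

$$\frac{\partial}{\partial\theta}\gamma(x,t(\theta))=\int_0^p\partial_\theta\rho(\theta,p')\,dp'+s\,\rho(\theta,p)$$

from $\varphi_+(x,\theta)$ and adds it to $\varphi_-(x,\theta+\pi)$. Both become independent of $s$, which proves (11).

Now take any corner function of the form (11). Inequalities (14) and (15) hold for it, and (14) is the second inequality in (12).

In the interior of the first interval of integration in (15) we have $\langle y-x,u(\tau)\rangle>0$. In the interior of the second we have $\langle y-z,u(\tau)\rangle>0$. If $\partial_pf_+(u(\theta),p)<0$, then (15) fails for $q=pu(\theta)$, $\lambda_1=\lambda_2=1$ and small $\varepsilon$, because all arguments of $f_+$ are then close to $(u(\theta),p)$. So $\partial_pf_+\ge0$, and reversal gives $\partial_pf_-\ge0$.

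Finally, for $\theta'=\theta+\pi$ the two left-hand sides in (10) coincide. This gives (13). ∎

### 4.3 The Representation Theorem

We pass to the general case by smoothing and taking a weak limit of measures. This strategy is the one Pogorelov [9] used for metrics.

**Theorem 1.** *For a local functional $F$ the following are equivalent.*

*(i) For some contour $X$ with at least five vertices and some $\sigma>0$, almost surely $F(A)\le F(B)$ for all $A\subseteq B\subseteq\tilde X$.*

*(ii) $F$ is monotone.*

*(iii) There are a projective weak metric $d$ and an admissible measure $\nu$ such that, for every contour,*

$$F(A)=\sum_id(x_i,x_{i+1})+\int_{\mathcal S}N(A,S)\,d\nu(S). \tag{16}$$

*If these conditions hold, then (i) holds for every $X$ and $\sigma>0$. If in addition $F$ is reversible, one can take $d=0$.*

When $F(\tilde X)>0$ almost surely, condition (i) says that $\mathrm M$ is a stochastic monotone measure.

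*Proof.* Five noisy vertices have an everywhere positive joint density, so (i) implies (ii) by Lemma 4. A functional of the form (16) is non-negative and monotone, so (iii) implies (i) for every $X$ and $\sigma$. It remains to deduce (iii) from (ii).

*Step 1. Smoothing.* Let $R_\phi$ be the rotation through $\phi$ about the origin. Let $k_j(v,\phi)$ be smooth probability densities on $\mathbb R^2\times\mathbb R$ whose supports shrink to $0$. The functionals

$$F_j(A)=\int k_j(v,\phi)\,F(R_\phi A+v)\,dv\,d\phi$$

are local and monotone, and they converge to $F$ on every contour.

By (8), the two left-hand sides in (10) are increments $\Phi_\pm(x,\theta')-\Phi_\pm(x,\theta)$ of continuous functions on $\mathbb R^2\times\mathbb R$. For $F_j$ the corresponding functions are

$$\int k_j(v,\phi)\,\Phi_\pm(R_\phi x+v,\theta+\phi)\,dv\,d\phi=\int k_j(y-R_{\tau-\theta}x,\tau-\theta)\,\Phi_\pm(y,\tau)\,dy\,d\tau .$$

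They are smooth in $(x,\theta)$, and their $\theta$-derivatives are densities. So Proposition 2 applies to $F_j$.

*Step 2. Splitting $F_j$.* Let $f_\pm$ be given by Proposition 2 for $F_j$. Put

$$f=\tfrac12(f_++f_-),\qquad e=\tfrac12(f_+-f_-),\qquad h(u,p)=\int_0^p|\partial_pe(u,p')|\,dp'.$$

Differentiating (13) with respect to the position of $H$ gives $e(-u,-p)=e(u,p)$. Hence $h(-u,-p)=-h(u,p)$. By (12),

$$\partial_p(f-h)=\min(\partial_pf_+,\partial_pf_-)\ge0,\qquad f(u,p)+f(-u,-p)\ge0.$$

Thus Lemma 2 applies to both $h$ and $f-h$. We obtain $J_h=F_{\eta_j}$ and $J_{f-h}=F_{\nu_j}$, with $\eta_j$ concentrated on lines. In particular,

$$\tfrac12(F_j+\bar F_j)=J_f=F_{\eta_j+\nu_j}. \tag{17}$$

The functional $Q_j=F_j-F_{\nu_j}$ has densities of the form (11), given by $h\pm e$. Both functions are non-decreasing in $p$.

All turns of a non-degenerate triangle $(x,y,z)$ have the same sense. The two turns of the contour $(x,z)$ may be given that sense as well. So, with the same sign for both contours, the value of $Q_j$ is

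$$\int_{S^1}(h\pm e)\big(u,\max_i\langle x_i,u\rangle\big)\,du .$$

It follows that

$$Q_j(x,z)\le Q_j(x,y,z). \tag{18}$$

*Step 3. Passing to the limit.* If a triangle $T$ contains the disc $|x|\le R$ in its interior, then $N(T,S)\ge2$ on $\mathcal S_R$. By (17), the numbers $(\eta_j+\nu_j)(\mathcal S_R)$ are bounded in $j$. Pass to a subsequence on which $\eta_j\to\eta$ and $\nu_j\to\nu$ vaguely. Lines form a closed subset of $\mathcal S$, so $\eta$ is concentrated on lines.

For almost every $A$, the pair $(A,S)$ is generic for $(\eta+\nu)$-almost every $S$. The function $N(A,\cdot)$ is bounded, has compact support and is locally constant at such $S$. Hence $F_{\eta_j}(A)\to F_\eta(A)$ and $F_{\nu_j}(A)\to F_\nu(A)$. By (17),

$$\tfrac12(F+\bar F)=F_{\eta+\nu} \tag{19}$$

on almost every contour. By Lemma 1, the measure $\eta+\nu$ is admissible and (19) holds everywhere. For reversible $F$ this is (16) with $d=0$.

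In general, $\eta$ and $\nu$ are both admissible. By (9) and (19), the functional $Q=F-F_\nu$ equals $\sum_id_0(x_i,x_{i+1})$, where

$$d_0(x,y)=\delta(x,y)+\eta\{S:\ S\cap[x,y]\ne\emptyset\}.$$

By Lemma 5 and (A1), $d_0$ is continuous and additive along segments. Since $Q_j\to Q$ on almost every contour, (18) gives the triangle inequality for $d_0$ on almost every triple. By continuity it holds on every triple.

Finally put $d(x,y)=d_0(x,y)+d_0(0,x)-d_0(0,y)$. The triangle inequality gives $d\ge0$. So $d$ is a projective weak metric, and $L_d=Q$. ∎

Theorem 1 contains the existence part of the theorem of [1], [3], [9] for the whole plane. Indeed, for symmetric $d$ it gives $L_d=F_\nu$. Shrinking the triangle in (4) to a point shows that the strips containing that point form a null set. So $\nu$ is concentrated on lines, and $d(x,y)$ is the measure of the lines that meet $[x,y]$.

## 5 Invariant Measures of Informativeness

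**Theorem 2.** *Let $F\not\equiv0$ be a local functional satisfying the equivalent conditions of Theorem 1. If its measure $\mu$ is invariant under translations and rotations, then $F=c_1L+c_2K$ with $c_1,c_2\ge0$. The measure satisfies axiom 4 in full if and only if it is $\mu_L$ or $\mu_K$.*

Reversibility is not assumed here.

*Proof.* Choose a contour $X_0$ with distinct vertices and $F(X_0)>0$. Let $g$ be a transformation under which $\mu$ is invariant. For almost every $A$, the concatenation of $X_0$ and $A$ has distinct vertices and a positive value of $F$. Invariance, applied to its subcontours $A$ and $X_0$, gives

$$F(gA)=\kappa(g)F(A),\qquad \kappa(g)=F(gX_0)/F(X_0)>0. \tag{20}$$

By continuity this holds for all $A$. The function $\kappa$ is a continuous homomorphism, so it equals 1 on the compact group of rotations about any point. These rotations generate all orientation-preserving motions. Hence $F$ itself is invariant under such motions.

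It follows that $F_j=F$ in Step 1 above, so $F$ has densities of the form (11). For $gx=R_\phi x+v$, the densities of $F\circ g$ are given by $f_\pm(R_\phi u,\,p+\langle v,R_\phi u\rangle)$. The difference of these two corner functions, taken in either order, represents the zero functional, which is monotone.

Applying (12) to both differences shows that $\partial_pf_\pm$ and $f_+(u,p)+f_-(-u,-p)$ are invariant under motions. Motions act transitively on the pairs $(u,p)$, so these three functions are non-negative constants. Differentiating the third in $p$ shows that the first two are equal. Therefore

$$f_+(u,p)=c_1p+c_2+\zeta(u),\qquad f_-(u,p)=c_1p+c_2-\zeta(-u),$$

with $c_1,c_2\ge0$ and a smooth function $\zeta$.

By (13), $\int_{S^1}\zeta\,du=0$. So there is a function $Z$ on $S^1$ with $\frac{d}{d\theta}Z(t(\theta))=\zeta(u(\theta))$. By (10), the terms with $\zeta$ contribute $Z(t')-Z(t)$ to $\psi(x;t,t')$ for turns of either sense. These contributions cancel around a contour, and we obtain $F=c_1L+c_2K$.

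For scaling by 2, (20) becomes $2c_1L+c_2K=\kappa\,(c_1L+c_2K)$. Since $L$ and $K$ are linearly independent, $c_1c_2=0$. Conversely, $L=J_p$ and $K=J_1$ are monotone by Lemma 2, and their measures clearly satisfy axiom 4. ∎

On a convex contour, $\mu_K(A)=1$ for every $A$ with at least two vertices. This gives the following consequence.

**Corollary 1.** *Among the measures of local functionals that satisfy axiom 4 and remain monotone under Gaussian noise, only $\mu_L$ distinguishes between subcontours of a convex contour.*

The variance of the noisy measure by length was studied in [7]. The same Taylor method handles the other measure in Theorem 2. For $A=(x_1,\dots,x_n)$ let $\epsilon_i=1$ at left turns and $\epsilon_i=-1$ at right turns. Put

$$v_i=(\epsilon_i-\epsilon_{i+1})\frac{x_{i+1}-x_i}{|x_{i+1}-x_i|^2},\qquad q_A(x_i)=v_{i-1}-v_i,$$

and $q_A(x)=0$ for $x\notin A$.

**Proposition 3.** *Fix $X$ with no three collinear vertices, and $A\subseteq X$ with $|A|\ge3$. For $F=K$ and $\sigma\to0$,*

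$$\operatorname{Var}\mathrm M(A)=\frac{\sigma^2}{K^2(X)}\sum_{x\in X}\big|q_A(x)-\mu_K(A)\,q_X(x)\big|^2+O(\sigma^4).$$

*Proof.* Near the given contour, $K(A)=\mathrm{const}+\sum_i(\epsilon_i-\epsilon_{i+1})\vartheta_i$, where $\vartheta_i$ is a smooth branch of the direction angle of the $i$-th edge. Its gradient with respect to the vertex $x$ is $q_A(x)$ rotated through $\pi/2$. The same holds for $X$. The ratio $K(A)/K(X)$ is smooth near the given contour and always lies in $[0,1]$. The noise leaves a fixed neighbourhood with exponentially small probability. Taylor's formula and the vanishing of odd Gaussian moments give the result. ∎

Thus only the edges at which $A$ or $X$ changes its sense of turning contribute to the leading term.

**Example 1.** For $c\ge0$ let $F=J_f$ with $f(u,p)=p+c|p|$. This is length plus $c$ times a weighted total curvature, the weight being the distance from the origin to the tangent line.

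By Lemma 2, $F$ is monotone for $c\le1$. It is not monotone for $c>1$. Indeed, add the vertex $(0,-1)$ to the contour with vertices $(\pm1,-2)$. The maximal height increases only in directions where it stays negative, and $f$ is decreasing for $p<0$. So $F$ decreases.

Let $0<c\le1$. On triangles shrinking to a point $x$, the value of $F$ tends to $4c|x|$. In the same limit every $L_d$ tends to 0, and strips filling the plane contribute a constant. So the intermediate strips cannot be omitted from (16). The measure of $F$ is invariant under rotations and scalings about the origin, so translations cannot be omitted from Theorem 2.

## 6 Summary and Conclusions

We have described the average measures of informativeness that remain monotone under Gaussian noise, for continuous weights of a fixed number of vertices subject to axiom 3. They are given by (16), and three consecutive vertices always suffice to compute the weight. For reversible functionals the description uses only a measure on strips. In the non-reversible case it also uses a projective weak metric, and we do not classify the non-symmetric metrics further. With axiom 4, only length and total curvature remain.

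Both axiom 3 and the form (1) are needed for the last conclusion. Without axiom 3 one could take $\sum_i|x_{i+1}-x_i|^{1/2}$, and without the form (1) one could take the area of the convex hull. The proof also uses arbitrarily large contours, in the concavity argument of Proposition 2. It therefore does not cover bounded noise or contours confined to a bounded region.
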